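# Overfitting by Distance to a Hull: A Short Proof of the Curvature–Time Law for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Must one follow the trajectory of gradient descent to prove that it overfits? Anonymous (2026) determined the worst-case expected excess risk of projected gradient descent on the unit ball for convex, 1-Lipschitz, $L$-smooth losses, with $L\ge1$, steps at most $1/L$, and sufficiently large dimension. Their lower bound builds two intricate loss families and tracks the iterates on each. We give a short, self-contained proof of the entire theorem, including both outputs and constrained gradient flow. Our hard loss is a smoothed distance to a convex hull of codewords, plus a linear term. With probability at least one half, the resulting lower bound holds at every point that fits the sample as well as gradient descent is guaranteed to, so no trajectory has to be computed. For sample size $n$, the construction uses dimension $O(n)$ when $L\le\sqrt n$. For larger $L$ it uses dimension $O(n^3\log n)$, one logarithm fewer than before. The upper bound follows the original stability argument, shortened by a known second-moment identity.

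## 1 Introduction

Long training on a fixed sample can hurt. For projected gradient descent (PGD) on smooth, convex, Lipschitz losses, stability bounds the generalization gap by $O(q/n)$, where $n$ is the sample size and $q$ is the sum of the step sizes (Hardt et al., 2016). Anonymous (2026, Theorem 2.1) showed that this estimate can be loose and found the worst-case order of the excess risk for every smoothness level $L\ge1$. At $L=1$, for example, overfitting reaches constant order only at $q\asymp n^{3/2}$.

Why is that proof long? Most of the work lies in the lower bound, which fills Appendices E–H of their paper. At low curvature, it computes the proximal map of a masked decoder and maintains invariants along the iterates. At high curvature, it builds a dyadic hierarchy of subset encoders and a polar readout, identifies a nonsmooth reference trajectory, and shows that smoothing and discretization stay close to it. We know of no other proof.

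What can replace this analysis? We use only the fact that PGD minimizes the empirical risk to accuracy $1/(2q)$. Give each possible set of observed labels a codeword, and let the loss of label $i$ be a smoothed distance to the convex hull of the codewords whose sets contain $i$. Any parameter projects to a mixture of codewords. A close empirical fit forces this mixture to favor sets near the observed one, and such a mixture is far from the hulls of unseen labels. Both steps reduce to linear inequalities checked on individual codewords. The paper makes three contributions.

- **One loss for both curvature regimes.** A single proposition establishes regularity, bounds the optimal population risk, and turns empirical accuracy into a constraint on the mixture (Proposition 3.1).
- **Two elementary codebooks.** Low curvature uses a block code and a count of mismatched blocks. High curvature uses tensor products of planar unit vectors and one integral. The conclusion applies to all sufficiently accurate empirical minimizers (Theorem 2.3).
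- **A shorter route to the full law.** The upper bound needs no Hoeffding decomposition, and all statements about flow follow from one limit (Theorem 2.1).

## 2 Smooth convex losses: the curvature–time law

### 2.1 Setting and outputs

An *instance* consists of a distribution $P$ and jointly measurable losses $f(\cdot,z):\mathbb R^d\to\mathbb R$ that are convex, 1-Lipschitz and $L$-smooth on the whole space. For $S=(Z_1,\dots,Z_n)\sim P^n$, put
$$F_S=\frac1n\sum_{j=1}^n f(\cdot,Z_j),\qquad F=\mathbb E f(\cdot,Z),\qquad F^*=\min_{\mathbb B}F,$$
where $\mathbb B$ is the closed Euclidean unit ball. If necessary, we subtract $f(0,z)$ to make expectations finite. Write $\Pi_K$ for projection onto a closed convex set $K$. PGD is the recursion
$$w_0=0,\qquad w_t=\Pi_{\mathbb B}\big(w_{t-1}-\eta\nabla F_S(w_{t-1})\big),\qquad q=\eta T. \tag{1}$$
Its output $\widehat w$ is either $w_T$ or $\bar w_T=T^{-1}\sum_{t=1}^Tw_t$.

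Constrained flow solves $-\dot w\in\nabla F_S(w)+N_{\mathbb B}(w)$ with $w(0)=0$, where $N_{\mathbb B}$ is the normal cone. Its output is either $w(q)$ or $q^{-1}\int_0^qw(t)\,dt$.

For a fixed method and output, let $\mathcal R$ be the supremum of $\mathbb E[F(\widehat w)-F^*]$ over instances of dimension at most $d$. All implicit constants are universal.

### 2.2 The law

Define
$$g=g_{n,L}(q)=\begin{cases}\min\{Lq/n^{3/2},\ \sqrt q/n^{3/4}\},&1\le L\le\sqrt n,\\[2pt] \min\{q/n,\ \sqrt{Lq}/n\},&L\ge\sqrt n.\end{cases} \tag{2}$$
For a sufficiently large universal constant $C$, put $d_{n,L}=Cn$ if $L\le\sqrt n$, and $d_{n,L}=Cn^3\log(2n)$ otherwise.

**Theorem 2.1** (Curvature–time law). *Let $n\ge2$, $L\ge1$, $0<\eta\le1/L$, and let $T\ge1$ be an integer. If $d\ge d_{n,L}$, then both PGD outputs satisfy*
$$\mathcal R=\Theta\big(\min\{1,\ q^{-1}+n^{-1/2}+g_{n,L}(q)\}\big). \tag{3}$$
*The upper bound holds in every dimension. The same statements hold for both flow outputs at every $q>0$.*

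This is Theorem 2.1 of Anonymous (2026), with $n^3\log(2n)$ in place of $n^3\log^2(2n)$.

*Remark 2.2.* **Where the upper bound comes from.** Replace one observation and compare the two runs. On average over the replaced index, the changed loss increases their squared distance at rate at most $4(\sqrt n+A)/n^2$. Here $A$ measures how much the gradients of the other losses react. Those losses decrease the squared distance at rate at least $A^2/(Ln^2)$. The net rate is $O((\sqrt n+L)/n^2)$ for every value of $A$. This balance is the interaction–dissipation principle of Anonymous (2026).

### 2.3 Overfitting of all approximate minimizers

Call $w\in\mathbb B$ a *$q$-fit* if
$$F_S(w)\le\min_{\mathbb B}F_S+\frac1{2q}.$$
Both PGD outputs are $q$-fits (Lemma A.1). The term $g$ in the lower bound comes from the following statement, which mentions no algorithm.

**Theorem 2.3** (Lower bound for every $q$-fit). *There is a universal $c>0$ with the following property. For all $n\ge2$, $L\ge1$ and $q>0$, there is an instance of dimension at most $d_{n,L}$ on which, with probability at least $1/2$, every $q$-fit $w$ satisfies*
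$$F(w)-F^*\ge c\min\{1,g_{n,L}(q)\}-2n^{-1/2}. \tag{4}$$

*Remark 2.4.* **Later horizons and other learners.** A $q'$-fit with $q'\ge q$ is also a $q$-fit. Thus (4) persists on the same instance at all later horizons. Taking $L=q=n$ gives a second consequence. For large $n$, in dimension $O(n^3\log n)$, all $1/(2n)$-approximate empirical minimizers can have constant excess risk with probability at least $1/2$.

## 3 A general hull construction

### 3.1 From empirical accuracy to mixtures of codewords

Let $P$ be uniform on $[M]=\{1,\dots,M\}$, and let $\mathcal U$ be the family of subsets of $[M]$ of size at most $n$. A *codebook* consists of codewords $(x_U)_{U\in\mathcal U}$ and tilts $(a_i)_{i\in[M]}$ in $\mathbb R^d$ such that
$$\sum_ia_i=0,\qquad \|x_U\|+\|a_i\|\le1\quad\text{for all }U,i.$$
Define
$$K=\operatorname{conv}\{x_U:U\in\mathcal U\},\qquad K_i=\operatorname{conv}\{x_U:i\in U\},\qquad \rho_i=\operatorname{dist}(\cdot,K_i),\qquad \bar\rho=\frac1M\sum_i\rho_i.$$
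For $s\ge0$, let $h$ be the Huber function
$$h(s)=\max_{0\le\alpha\le1}\Big(\alpha s-\frac{\alpha^2}{2L}\Big)=\begin{cases}Ls^2/2,&s\le1/L,\\ s-1/(2L),&s\ge1/L.\end{cases} \tag{5}$$
It is convex and nondecreasing, and $\frac12\min\{s,Ls^2\}\le h(s)\le s$. The loss of label $i$ is
$$f(w,i)=\tfrac12\big[h(\rho_i(w))-\langle a_i,w\rangle\big]. \tag{6}$$
Given a sample, let $V=\{Z_1,\dots,Z_n\}\in\mathcal U$ be its set of labels, and let $\mu=n^{-1}\sum_ja_{Z_j}$.

**Proposition 3.1** (Hull losses). *For every codebook and every $L\ge1$, the losses (6) are convex, 1-Lipschitz and $L$-smooth on $\mathbb R^d$. For every sample and every $q$-fit $w$, the point $p=\Pi_Kw$ satisfies:*

*(a) $F(w)-F^*\ge\frac12h(\bar\rho(p))-\frac12n^{-1/2}$.*

*(b) $\langle\mu,x_V-p\rangle\le1/q$.*

*(c) If all tilts vanish, then $n^{-1}\sum_j\rho_{Z_j}(p)\le2\max\{1/q,\ 1/\sqrt{Lq}\}$.*

Since $p\in K$, we can write $p=\mathbb E_\pi x_U$, where $U$ is drawn from some distribution $\pi$ on $\mathcal U$. Every test vector $y$ with $\|y\|\le1$ then gives
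$$\rho_i(p)\ge\mathbb E_\pi\langle y,x_U\rangle-\max_{U\ni i}\langle y,x_U\rangle. \tag{7}$$
It remains to choose codewords and test vectors for which (b) or (c) forces $\bar\rho(p)$ to be large.

### 3.2 Two codebooks

**Low curvature.** Split $2n$ labels into $b$ blocks. The codeword of $U$ lists the indicator of $U$ and a separate code for each block. Part (b) gives $\mathbb E_\pi|U\triangle V|=O(n^{3/2}/q)$. If $b$ is a large multiple of this bound, then $U$ and $V$ agree on most blocks. This forces $\bar\rho(p)\gtrsim b^{-1/2}$ (Appendix B.2).

**High curvature.** Take no tilts and fix $0<\tau\le1$. We construct codewords such that, for every $V$ of size $n$ and every $p\in K$,
$$\bar\rho(p)+\tau^2\sum_{i\in V}\rho_i(p)\ge\frac\tau8-\frac1n. \tag{8}$$
Sets $U$ near $V$ contribute to the first term, and sets far from $V$ contribute to the second. Part (c) makes the second term small when $\tau$ is a small multiple of $\min\{1,g\}$ (Appendix B.3).

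## 4 Related work

**Stability and generalization.** The replace-one method is due to Bousquet & Elisseeff (2002), and Hardt et al. (2016) applied it to gradient methods. Our upper bound keeps the plan, the one-step inequality and the risk conversion of Anonymous (2026), all reproved below. That conversion builds on Lei & Ying (2020) and Nikolakakis et al. (2023). Our change is to bound the interaction term by a second-moment computation. It is a vector form of an argument of Feldman & Vondrák (2018) and Bousquet et al. (2020, Section 5). The underlying identity is the divergence isometry of Decreusefond & Halconruy (2019).

**Overfitting in convex learning.** Shalev-Shwartz et al. (2010) showed that empirical minimizers can fail, and Feldman (2016) used codes to obtain such failures in linear dimension. Burla & Livni (2026) coupled a code to a block that records the sample through a linear term. For nonsmooth losses in linear dimension, they showed that all empirical minimizers of accuracy $\Theta(n^{-3/2})$ can fail, and deduced a lower bound for gradient descent. We borrow both the recording block and this route through approximate minimizers. Remark 2.4 bears on their question about coarser accuracies, in polynomial dimension only.

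From Anonymous (2026) we retain the centered tilt, the use of order $n^2$ labels at high curvature, and the random compression of subset-indexed vectors. Our test vectors play the role of their deleted-label features. The affine examples in Appendix C.1 are standard, and versions appear in their paper.

**Distance losses and product vectors.** Expected squared distance to a random convex set is a standard objective in convex feasibility (Necoara et al., 2019). Our integral adapts a device from the adversary-bound solution of group testing by Belovs (2015, Section 3). There, averaging over the parameter of a product distribution turns a sum over differing coordinates into an exact derivative. Fingerprinting codes use a related average over biases (Tardos, 2008). Here the device replaces the dyadic hierarchy of the original proof.

## 5 Conclusion

For smooth convex losses, the growth term in the curvature–time law is forced by empirical accuracy alone. Distance losses reduce this fact to linear inequalities for individual codewords. We have not treated the weakly convex laws or the applications in Anonymous (2026). Their low-curvature example also has an efficient gradient oracle, which their main theorem does not assert and which we do not claim for our hulls. We leave open whether linear dimension suffices when $L\gg\sqrt n$.

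## Appendix

**Reading guide.** Appendix A proves the upper bound for PGD. Appendix B proves Proposition 3.1 and Theorem 2.3. Appendix C completes Theorem 2.1. Beyond elementary facts about projections and textbook inequalities, we use three classical results.

1. **Cocoercivity** (Bauschke & Combettes, 2017). A convex $L$-smooth function $\phi$ on $\mathbb R^d$ satisfies
$$\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle\ge L^{-1}\|\nabla\phi(x)-\nabla\phi(y)\|^2.$$
2. **Johnson–Lindenstrauss (JL) lemma** (Dasgupta & Gupta, 2003). Let $0<\epsilon<1$. Any $N\ge2$ unit vectors in a real Hilbert space can be mapped into the unit ball of dimension $O(\epsilon^{-2}\log N)$ so that all inner products, including squared norms, change by at most $\epsilon$. To obtain this form from the usual one, adjoin the origin, preserve squared distances within factors $1\pm\epsilon/4$, and divide the images by $\sqrt{1+\epsilon/4}$.
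3. **Existence of the flow** (Brézis, 1973, Theorem 3.1). The operator $\nabla F_S+N_{\mathbb B}$ is maximal monotone. Hence a unique Lipschitz path in $\mathbb B$ starts at zero and satisfies the flow inclusion almost everywhere.

## A The upper bound

Throughout this appendix, $L\ge1$ and $0<\eta\le1/L$.

### A.1 Empirical accuracy

The first lemma is standard (Beck & Teboulle, 2009).

**Lemma A.1.** *Both PGD outputs are $q$-fits.*

*Proof.* The iterate $w_t$ minimizes over $\mathbb B$ the $\eta^{-1}$-strongly convex function
$$x\mapsto F_S(w_{t-1})+\langle\nabla F_S(w_{t-1}),x-w_{t-1}\rangle+\frac{\|x-w_{t-1}\|^2}{2\eta}.$$
This function lies between $F_S(x)$ and $F_S(x)+\|x-w_{t-1}\|^2/(2\eta)$. Hence, for $x\in\mathbb B$,
$$F_S(w_t)+\frac{\|x-w_t\|^2}{2\eta}\le F_S(x)+\frac{\|x-w_{t-1}\|^2}{2\eta}.$$
Summing gives $T^{-1}\sum_tF_S(w_t)\le F_S(x)+1/(2q)$, which handles $\bar w_T$ by convexity. Taking $x=w_{t-1}$ shows that $F_S(w_t)$ is nonincreasing, which handles $w_T$. □

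### A.2 Sensitivity to one observation

Let $S^{(i)}$ be $S$ with $Z_i$ replaced by an independent copy. For a bounded vector-valued function $X$ of the sample, put
$$\Delta_iX=X(S)-X(S^{(i)}),\qquad D(X)^2=\frac1n\sum_i\mathbb E\|\Delta_iX\|^2.$$

**Lemma A.2.** *Both PGD outputs satisfy $D(\widehat w)\le4q/n$ and $D(\widehat w)^2\le16q(\sqrt n+L)/n^2$.*

*Proof.* Since $D$ is a seminorm, it suffices to prove both bounds for each iterate. Let $X=w_t$, $X^+=w_{t+1}$ and $G_j=\nabla f(X,Z_j)$, viewed as functions of $S$. Projection is nonexpansive, so
$$\|\Delta_iX^+\|^2\le\Big\|\Delta_iX-\frac\eta n\sum_j\Delta_iG_j\Big\|^2.$$
For $j\ne i$, cocoercivity gives $\langle\Delta_iG_j,\Delta_iX\rangle\ge\|\Delta_iG_j\|^2/L$. The bounds $\|\Delta_iG_i\|\le2$ and $\|u+v\|^2\le\frac32\|u\|^2+3\|v\|^2$ give
$$\Big\|\sum_j\Delta_iG_j\Big\|^2\le\frac{3n}2\sum_{j\ne i}\|\Delta_iG_j\|^2+12.$$
Expanding the square and using $\eta\le1/L$, we obtain
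$$\|\Delta_iX^+\|^2\le\|\Delta_iX\|^2-\frac{2\eta}n\langle\Delta_iG_i,\Delta_iX\rangle-\frac\eta{2nL}\sum_{j\ne i}\|\Delta_iG_j\|^2+\frac{12\eta^2}{n^2}. \tag{A.1}$$
The right side is at most $(\|\Delta_iX\|+4\eta/n)^2$. Induction proves the first bound.

For the second, define $Q_iY=Y-\mathbb E[Y\mid(Z_j)_{j\ne i}]$. By independence, the $Q_i$ are commuting orthogonal projections on $L^2(P^n;\mathbb R^d)$, and
$$\mathbb E\langle\Delta_iY,\Delta_iY'\rangle=2\langle Q_iY,Y'\rangle_{L^2}.$$
Put $A^2=\sum_{i\ne j}\|Q_iG_j\|_{L^2}^2$, summed over ordered pairs, with $A\ge0$. Exchanging the two projections gives
$$\Big\|\sum_iQ_iG_i\Big\|_{L^2}^2=\sum_{i,j}\langle Q_jG_i,Q_iG_j\rangle_{L^2}\le n+A^2.$$
Indeed, each diagonal term is at most one, and Cauchy–Schwarz bounds the remaining sum by $A^2$. Now average (A.1) over $i$, take expectations, and use $\|X\|\le1$:
$$\begin{aligned}D(X^+)^2-D(X)^2&\le\frac\eta{n^2}\Big[-4\Big\langle\sum_iQ_iG_i,X\Big\rangle_{L^2}-\frac{A^2}L+12\eta\Big]\\&\le\frac\eta{n^2}\Big[4\sqrt n+4A-\frac{A^2}L+12\Big]\le\frac\eta{n^2}\big[4\sqrt n+4L+12\big].\end{aligned}$$
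Summing from $D(w_0)=0$ proves the second bound. □

### A.3 From sensitivity to risk

**Lemma A.3.** *If a measurable output $X$ is always a $q$-fit, then, with $D=D(X)$,*
$$\mathbb E[F(X)-F^*]\le q^{-1}+4n^{-1/2}+\min\{D,LD^2\}.$$

*Proof.* Fix a minimizer $w^*$ of $F$ on $\mathbb B$. The vector $X(S^{(i)})$ has the law of $X$ and is independent of $Z_i$. Therefore
$$\mathbb EF(X)=\frac1n\sum_i\mathbb Ef(X(S^{(i)}),Z_i)\le\mathbb EF_S(X)+D\le F^*+\frac1{2q}+D.$$

For the other bound, let $r_z(w)=f(w,z)-f(w^*,z)-\langle\nabla f(w^*,z),w-w^*\rangle$. This function is nonnegative and $L$-smooth on $\mathbb R^d$, so
$$r_z(y)\le r_z(y)+r_z(2x-y)\le2r_z(x)+L\|x-y\|^2.$$
Take $z=Z_i$, $x=X(S)$ and $y=X(S^{(i)})$, then average over $i$ and take expectations. With $\ell=\langle\nabla F(w^*),X-w^*\rangle$ and $\ell_S=\langle\nabla F_S(w^*),X-w^*\rangle$, this gives
$$\mathbb E[F(X)-F^*-\ell]\le2\,\mathbb E[F_S(X)-F_S(w^*)-\ell_S]+LD^2.$$
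Optimality of $w^*$ gives $\ell\ge0$. The expected excess risk is thus at most $q^{-1}+2\mathbb E[\ell-\ell_S]+LD^2$. Finally,
$$\mathbb E[\ell-\ell_S]\le2\,\mathbb E\|\nabla F(w^*)-\nabla F_S(w^*)\|\le2n^{-1/2}.\qquad\square$$

*Proof of the upper bound in Theorem 2.1 for PGD.* If $L\le\sqrt n$, Lemma A.2 gives $D^2\le32q/n^{3/2}$, so $\min\{D,LD^2\}\le32g$. If $L\ge\sqrt n$, it gives $D\le\min\{4q/n,\sqrt{32Lq}/n\}\le6g$. Apply Lemmas A.1 and A.3, and note that excess risk on $\mathbb B$ never exceeds two. □

## B Lower bounds from hull losses

### B.1 Proof of Proposition 3.1

**Regularity.** The function $h\circ\rho_i$ is convex, and its gradient at $w$ is $\Pi_{\mathbb B}\big(L(w-\Pi_{K_i}w)\big)$. This gradient has norm at most one. It is $L$-Lipschitz because $\Pi_{\mathbb B}$ and $I-\Pi_{K_i}$ are nonexpansive. Since $\|a_i\|\le1$, the losses (6) have the stated properties.

We also record that, because $K_i\subseteq K$ and the nonexpansive map $\Pi_K$ fixes $K_i$,
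$$\rho_i(w)\ge\|w-p\|,\qquad\rho_i(w)\ge\rho_i(p). \tag{B.1}$$

**Part (a).** The tilts have mean zero, so (B.1) and Jensen's inequality give $F(w)\ge\frac12h(\bar\rho(p))$.

To bound $F^*$, regard $x_V$ as a function of a random sample. Put $\bar x=\mathbb Ex_V\in\mathbb B$ and $\bar x_i=\mathbb E[x_V\mid Z_1=i]\in K_i$. By symmetry, $\bar x_{Z_j}-\bar x$ is the $L^2$ projection of $x_V$ onto the mean-zero functions of $Z_j$. These $n$ subspaces are mutually orthogonal, so Bessel's inequality gives $n\,\mathbb E\|\bar x_{Z_1}-\bar x\|^2\le1$. Hence
$$2F^*\le2F(\bar x)\le\mathbb E\rho_{Z_1}(\bar x)\le\mathbb E\|\bar x_{Z_1}-\bar x\|\le n^{-1/2}.$$

**Part (b).** The point $v=x_V+\mu/L$ lies in $\mathbb B$. Since $x_V\in K_{Z_j}$ for every $j$, we have $h(\rho_{Z_j}(v))\le\|\mu\|^2/(2L)$. Thus
$$2F_S(v)\le-\langle\mu,x_V\rangle-\frac{\|\mu\|^2}{2L}.$$
Using (B.1) and taking $\alpha=\|\mu\|$ in (5) gives
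$$2F_S(w)\ge\|\mu\|\,\|w-p\|-\frac{\|\mu\|^2}{2L}-\langle\mu,w\rangle\ge-\langle\mu,p\rangle-\frac{\|\mu\|^2}{2L}.$$
Subtract the two estimates and use $2F_S(w)-2F_S(v)\le1/q$.

**Part (c).** With no tilts, $F_S(x_V)=0$. Put $s=n^{-1}\sum_j\rho_{Z_j}(p)$. By (B.1) and Jensen's inequality,
$$\tfrac12\min\{s,Ls^2\}\le h(s)\le2F_S(w)\le1/q.$$
Solving for $s$ proves the claim. □

### B.2 Proof of Theorem 2.3 for $L\le\sqrt n$

If $q<128\sqrt n$, then $g\le12n^{-1/2}$, and (4) holds on any instance provided $c\le1/6$. Assume $q\ge128\sqrt n$, and set
$$M=2n,\qquad b=\lceil256n^{3/2}/q\rceil\le2n.$$

**The codebook.** Partition $[M]$ into $b$ nonempty blocks, each of size at most $4n/b$. For each block $J$, apply the JL lemma with $\epsilon=1/4$ to $2^{|J|}$ orthonormal vectors. This gives vectors $\gamma_J(W)$, indexed by $W\subseteq J$, in a unit ball of dimension $O(|J|)$, with
$$\big|\langle\gamma_J(W),\gamma_J(W')\rangle-\mathbf 1\{W=W'\}\big|\le\tfrac14. \tag{B.2}$$
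Let $\mathbf 1_U\in\mathbb R^M$ be the indicator of $U$, and define
$$x_U=\frac14\left(\frac{\mathbf 1_U}{\sqrt n},\ \Big(\frac{\gamma_J(U\cap J)}{\sqrt b}\Big)_J\right),\qquad a_i=\frac12\Big(\mathbf 1_{\{i\}}-\frac{\mathbf 1_{[M]}}M,\ 0\Big).$$
Both have norm at most $1/2$, the tilts sum to zero, and the total dimension is $O(n)$. Fix any sample and any $q$-fit $w$, and write $p=\Pi_Kw=\mathbb E_\pi x_U$.

**The mixture makes few errors.** If label $i$ occurs $N_i$ times, then $\mu_i=(2N_i-1)/(4n)$. This is at least $1/(4n)$ for $i\in V$ and equals $-1/(4n)$ otherwise. Consequently,
$$\langle\mu,x_V-x_U\rangle\ge\frac{|U\triangle V|}{16n^{3/2}}.$$
Proposition 3.1(b) now gives
$$\mathbb E_\pi|U\triangle V|\le16n^{3/2}/q\le b/16. \tag{B.3}$$

**Unseen labels are far away.** Let $i\notin V$ lie in block $J$. Apply (7) with the test vector that equals $\gamma_J(V\cap J)$ in the code coordinates of $J$ and is zero elsewhere. Every set $U\ni i$ has $U\cap J\ne V\cap J$, so (B.2) yields
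$$4\sqrt b\,\rho_i(p)\ge\tfrac12-\pi(U\cap J\ne V\cap J).$$
There are at least $n$ unseen labels. Also, $U$ and $V$ disagree on at most $|U\triangle V|$ blocks, each of size at most $4n/b$. Summing and using (B.3), we get
$$4\sqrt b\sum_{i\notin V}\rho_i(p)\ge\frac n2-\frac{4n}b\,\mathbb E_\pi|U\triangle V|\ge\frac n4.$$
Therefore
$$\bar\rho(p)\ge\frac1{32\sqrt b}\gtrsim\min\Big\{1,\frac{\sqrt q}{n^{3/4}}\Big\}.$$
Since $h(s)\ge\frac12\min\{s,Ls^2\}$ and $L\ge1$, it follows that $h(\bar\rho(p))\gtrsim\min\{1,g\}$. Proposition 3.1(a) proves (4) for every sample. □

### B.3 Proof of Theorem 2.3 for $L>\sqrt n$

Set $M=n^2$, $a_i=0$ and $\tau=\min\{1,g\}/32$. The sample has a repeated label with probability at most $\binom n2/M<1/2$. It suffices to prove (4) whenever $|V|=n$.

**Product vectors.** Work in the Hilbert space of square-integrable functions from $[0,\tau]$ to $(\mathbb R^2)^{\otimes M}$, with the probability measure $d\theta/\tau$. For $U\in\mathcal U$, define the unit vector
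$$\xi_U(\theta)=\bigotimes_{j=1}^M\begin{cases}(1,0),&j\in U,\\(\cos\theta,\sin\theta),&j\notin U.\end{cases}$$
For $V\in\mathcal U$ and $i\in[M]$, let $\zeta_{V,i}$ be the unit vector obtained from $\xi_V$ by replacing its $i$th factor with $(0,1)$. Multiplying the inner products of the factors gives
$$\kappa_{V,i}(U):=\langle\zeta_{V,i},\xi_U\rangle=\frac{\mathbf 1\{i\notin U\}}\tau\int_0^\tau\sin\theta\,(\cos\theta)^{|(U\triangle V)\setminus\{i\}|}\,d\theta. \tag{B.4}$$

Fix $V$ of size $n$ and any $U\in\mathcal U$, and put $m=|U\triangle V|$. Since $|U|\le|V|$, at least $m/2$ labels lie in $V\setminus U$. For each of them, the integral in (B.4) equals $(1-\cos^m\tau)/m$. Hence
$$\sum_{i\in V}\kappa_{V,i}(U)\ge\frac{1-\cos^m\tau}{2\tau},$$
which also holds when $m=0$. Next, at least $M-n\ge M/2$ labels lie outside $U$. For each of them, the integral is at least $(1-\cos\tau)\cos^m\tau\ge\frac13\tau^2\cos^m\tau$. Hence
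$$\frac1M\sum_{i=1}^M\kappa_{V,i}(U)\ge\frac\tau6\cos^m\tau.$$
Combining the two estimates removes the dependence on $m$:
$$\frac1M\sum_{i=1}^M\kappa_{V,i}(U)+\tau^2\sum_{i\in V}\kappa_{V,i}(U)\ge\frac\tau6\qquad\text{for every }U\in\mathcal U. \tag{B.5}$$

**The codebook.** Apply the JL lemma with $\epsilon=1/(48n)$ to all the vectors $\xi_U$ and $\zeta_{V,i}$, where $U,V\in\mathcal U$ and $i\in[M]$. Call their images $x_U$ and $y_{V,i}$. There are at most $(M+1)^{n+1}$ vectors, so the dimension is $O(n^3\log(2n))$. This choice is made before sampling.

By (B.4), $\kappa_{V,i}(U)=0$ whenever $i\in U$. Thus, for every $p=\mathbb E_\pi x_U\in K$, inequality (7) with $y=y_{V,i}$ gives
$$\rho_i(p)\ge\mathbb E_\pi\kappa_{V,i}(U)-2\epsilon.$$
Averaging (B.5) over $\pi$ proves (8):
$$\bar\rho(p)+\tau^2\sum_{i\in V}\rho_i(p)\ge\frac\tau6-2\epsilon(1+n\tau^2)\ge\frac\tau8-\frac1n.$$

**The risk.** Let the sample have $n$ distinct labels, let $w$ be a $q$-fit, and put $p=\Pi_Kw$. Proposition 3.1(c) gives
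$$\sum_{i\in V}\rho_i(p)\le2\max\Big\{\frac nq,\frac n{\sqrt{Lq}}\Big\}=\frac2g\le\frac1{16\tau}.$$
By (8), $\bar\rho(p)\ge\tau/16-1/n$. Finally, Proposition 3.1(a), the bound $h(s)\ge s-1/(2L)$, and $L>\sqrt n$ give
$$F(w)-F^*\ge\frac\tau{32}-\frac1{2n}-\frac1{4L}-\frac1{2\sqrt n}\ge2^{-10}\min\{1,g\}-2n^{-1/2}.\qquad\square$$

## C Completing the law

### C.1 The optimization and statistical terms

Both examples are one-dimensional and affine, so they are admissible for every $L$.

First take the deterministic loss $f(w)=-\alpha w$, with $\alpha=\min\{1,1/(2q)\}$. All iterates up to time $T$ are at most $1/2$, while the minimizer is $1$. Thus
$$\mathcal R\ge\alpha/2\gtrsim\min\{1,q^{-1}\}. \tag{C.1}$$

Next let $Z$ be a uniform sign and take $f(w,z)=\frac12\big(z+\frac1{2\sqrt n}\big)w$. The sum $Y=\sum_jZ_j$ has $\mathbb EY^2=n$ and $\mathbb EY^4\le3n^2$. The Paley–Zygmund inequality gives $\Pr(Y^2\ge n/4)\ge3/16$, so by symmetry $\Pr(Y\le-\sqrt n/2)\ge3/32$. On this event the empirical slope is nonpositive and all iterates are nonnegative. Both outputs then have excess risk at least $1/(4\sqrt n)$. Thus
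$$\mathcal R\gtrsim n^{-1/2}. \tag{C.2}$$

*Proof of the lower bound in Theorem 2.1 for PGD.* Excess risk is nonnegative, so Lemma A.1 and Theorem 2.3 give $\mathcal R\ge\frac c2\min\{1,g\}-n^{-1/2}$. By (C.2),
$$\min\{1,g\}\lesssim\mathcal R+n^{-1/2}\lesssim\mathcal R.$$
Adding (C.1) and (C.2) proves the lower bound in (3). □

### C.2 Passing to gradient flow

Fix an instance, a sample and $q>0$, and let $w(t)$ be the flow. At almost every $t>0$, the vector $\nu=-\dot w-\nabla F_S(w)$ is normal to $\mathbb B$ at $w(t)$. The function $s\mapsto\langle\nu,w(s)\rangle$ is therefore maximal at $s=t$, so $\langle\nu,\dot w\rangle=0$. It follows that $\|\dot w\|\le1$.

Take an integer $T\ge Lq$ and $\eta=q/T$. Let $u$ be the piecewise linear path with $u(j\eta)=w_j$. On $((j-1)\eta,j\eta)$ we have $\|\dot u\|\le1$ and $\|u-w_j\|\le\eta$. The projection in (1) gives
$$-\dot u+e\in\nabla F_S(w_j)+N_{\mathbb B}(w_j),\qquad e=\nabla F_S(w_j)-\nabla F_S(w_{j-1}),\qquad\|e\|\le L\eta.$$
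Monotonicity of $\nabla F_S+N_{\mathbb B}$ yields $\langle\dot u-\dot w,w_j-w\rangle\le2L\eta$. Hence, almost everywhere,
$$\frac{d}{dt}\|u-w\|^2\le4L\eta+4\eta\le8L\eta.$$
Each PGD output is therefore within $\sqrt{8L\eta q}+\eta$ of the corresponding flow output, uniformly over instances and samples. In particular, the flow outputs are measurable.

Since $F$ is 1-Lipschitz, the worst-case PGD risks converge to the worst-case flow risks as $T\to\infty$. The constants and dimensions in the PGD bounds do not depend on $T$, so both bounds pass to the limit. This completes the proof of Theorem 2.1. □
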